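\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{How Many Moves Does an Inglenook Puzzle Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an inglenook puzzle, $w$ wagons must be rearranged in a fan of sidings served by a headshunt of limited length. Blackburn characterised the layouts on which this is always possible, and showed that the hardest of them need between $(w^2-1)/2$ and $2w^2+12w-10$ moves. For every layout that meets his criterion, we find the largest number of moves needed between two positions, up to an absolute constant factor. We also show that, for all sufficiently large $w$, the hardest such layout needs exactly $w^2+4w-4$ moves when $w$ is even and $w^2+4w-3$ moves when $w$ is odd. This answers a question of Blackburn.
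\end{abstract}

\section{Introduction}

Blackburn~\cite{Blackburn} decided which inglenook puzzles can always be solved. This paper makes his theorem quantitative, by saying how long the solutions are on each layout that the theorem admits. We describe the results informally first, and then discuss earlier work and the plan of the proofs.

\subsection{A non-technical summary}

An inglenook layout has $s$ sidings, with room for $m_1\geq m_2\geq\cdots\geq m_s$ wagons. They all lead off a headshunt, which has room for an engine and $h$ wagons. In one move the engine enters a siding, collects or leaves some wagons, and comes back. Suppose that there are $w$ wagons, and that every rearrangement of them is possible. We might ask:
\begin{itemize}
\item[(a)] Which layout is the hardest, and how many moves can it take?
\item[(b)] Two sidings can each hold all the wagons, and a third holds just one. How long must the headshunt be if a bounded number of moves per wagon is to suffice?
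\item[(c)] The headshunt holds one wagon. How much do we gain by making the third siding as long as the other two?
\end{itemize}
Here are the answers. (a) When $w$ is large, no layout is harder than sidings of lengths $w$, $w$ and $1$ with a headshunt of length $1$. It can take $w^2+4w-4$ moves, or one more when $w$ is odd. (b) A length of order $\sqrt w$ is necessary and sufficient. (c) The number of moves falls from order $w^2$ to order $w\log w$.

In general, let $k=h-1+m_3+\cdots+m_s$. This measures the room available away from the two longest sidings. We show that the worst-case number of moves is, up to an absolute constant factor,
\begin{equation}\label{eqn:formula}
\frac{w^2}{hk}+w+\frac{w\log w}{\log(h+s)}+\frac{w\lambda}{h}.
\end{equation}
To find $\lambda$, start with $L=1$ and count how often $L$ must be replaced by $L+\sum_i\min\{m_i,L\}$ before it reaches $w$. The terms have the following meanings.
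\begin{itemize}
\item Think of the two longest sidings as one line of wagons. The order of this line changes only when wagons are taken past others that have been set aside. A move takes at most $h$ wagons past at most $k$ others, and reversing the line involves about $w^2/2$ pairs.
\item Nearly every wagon may have to be uncoupled. Moreover there are $w!$ orders to reach, and at most $hs$ choices for each move. This gives the two middle terms.
\item If sorted trains of length $L$ are stored in the sidings and then merged, the resulting train has length at most about $\sum_i\min\{m_i,L\}$. So $\lambda$ counts rounds of merging, and a round takes at least $w/h$ moves.
\end{itemize}
The last term cannot be omitted. Take $h=1$, $s=\lceil\sqrt w\,\rceil$ and $m_i=\lceil 4w/i^2\rceil$, with $w$ large. Each replacement takes $L$ to a number of order $\sqrt{wL}$. So the last term has order $w\log\log w$, while all the others have order $w$.

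\subsection{Related literature}

The closest earlier work is~\cite{Blackburn}. As well as the solvability criterion, it proves the two bounds quoted in the abstract, and asks for the least $c$ such that $cw^2+o(w^2)$ moves always suffice. We know of no earlier improvement on $\frac12\leq c\leq 2$; our results give $c=1$. Simonis and Quesada~\cite{SQ} compare computational models of the puzzle.

Stacks of \emph{equal} capacity, with items moved \emph{one at a time}, have been studied in robotics. For $n$ full stacks of depth $d$ and one empty stack, Han, Stiffler, Bekris and Yu~\cite{Han} give an upper bound of $O(nd\max\{\log n,\log d\})$ moves and a counting lower bound. Szegedy and Yu~\cite{SY} give an upper bound of $O(3^jnd)$ when $d\leq n^{j/2}$. Geft~\cite{Geft} shows that finding a shortest rearrangement of stacks is NP-hard. For move counts in networks of unbounded stacks, see~\cite{Biedl,FP}. In our setting the capacities are arbitrary and wagons travel in blocks; the first and last terms of~\eqref{eqn:formula} reflect this.

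Reachability in an inglenook puzzle is an instance of pebble motion on a tree. This is treated by Kornhauser, Miller and Spirakis~\cite{KMS}, and by Brunck and Kwan~\cite{BK}, who also count connected components. In Corollary~\ref{cor:components} below, only the statement about diameters should be regarded as new.

Several ideas in our proofs are borrowed. The description of tracks as piles of cards, and the use of two long sidings and one short one as a hard example, come from~\cite{Blackburn}. Sorting a stack by repeated splitting appears in~\cite{Han}, as does the counting argument of Lemma~\ref{lem:easy}(b). Parking items on the tops of many stacks, rearranging them, and undoing the parking is a device of~\cite{SY}. Our back-and-forth sweeps are a form of cocktail shaker sort~\cite{Knuth}. The proof of Lemma~\ref{lem:depth} is modelled on the entropy bounds for matrix transposition of Floyd~\cite{Floyd} and of Aggarwal and Vitter~\cite{AV}. Charging for joining up the cycles of a permutation, as in Section~\ref{sec:hardest}, is familiar from sorting by a walking robot~\cite{Graf}.

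\subsection{Structure of the paper}

Section~\ref{sec:statements} gives the definitions, states Theorems~\ref{thm:main} and~\ref{thm:exact}, and derives them from four lemmas. Section~\ref{sec:upper} proves the general upper bound, and Section~\ref{sec:lower} the general lower bounds. Section~\ref{sec:hardest} computes the diameter of the hardest layout.

\section{Problem statement and results}\label{sec:statements}

Logarithms are to base $2$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

\begin{definition}
A \emph{layout} consists of positive integers $w\geq2$, $h$ and $m_1\geq\cdots\geq m_s$ with $w<h+\sum_i m_i$. A \emph{position} arranges $w$ labelled wagons into sequences $W_0,W_1,\ldots,W_s$, with $|W_0|\leq h$ and $|W_i|\leq m_i$ for $i\geq1$. The sequence $W_0$ lists the headshunt from the engine to the points, and $W_i$ lists Siding~$i$ from the points to the buffer stop.
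\end{definition}

\begin{definition}
A \emph{move} changes $W_0$ and one other sequence $W_i$, keeping the concatenation $W_0W_i$ fixed. The \emph{inglenook graph} has the positions as vertices and the moves as edges.
\end{definition}

Put $K=m_3+\cdots+m_s$ and $k=h-1+K$. We call a layout \emph{solvable} if $s\geq2$, $k\geq1$ and
\begin{equation}\label{eqn:solvable}
h-1+m_1+\cdots+m_s\geq w+\max\{h-1,m_1\}.
\end{equation}
The inequality says that $\sum_i m_i\geq w$ and $m_2+k\geq w$. A puzzle specifies sets of starting and finishing positions. It is \emph{natural} if the starting set is closed under relabelling the wagons, and some siding has the same wagon at its buffer stop in all finishing positions. Blackburn's theorem~\cite[Theorem~1]{Blackburn} says that, for $w\geq2$, a natural puzzle can be solved from every starting position exactly when its layout is solvable.

For a solvable layout, write $D$ for the diameter of the inglenook graph.

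\begin{definition}
Let $g(L)=L+\sum_{i=1}^s\min\{m_i,L\}$, and define $L_0=1$ and $L_{t+1}=g(L_t)$. The \emph{depth} $\lambda$ is the least $t$ with $L_t\geq w$. We put
\[
\mu=1+\frac{\log w}{\log(h+s)}+\frac{\lambda}{h}.
\]
\end{definition}

In a solvable layout $g(L)\geq2L$ for $L\leq w$. So $\lambda\leq\lceil\log w\rceil$ and $\mu=O(\log w)$.

\begin{theorem}\label{thm:main}
Every solvable layout satisfies
\[
D=\Theta\left(\frac{w^2}{hk}+w\mu\right).
\]
When $h=1$ we also have $D=w^2/k+O(w\log w)$.
\end{theorem}

Define $E(w)=w^2+3w-4+2\lceil w/2\rceil$. This is $w^2+4w-4$ for even $w$, and $w^2+4w-3$ for odd $w$.

\begin{theorem}\label{thm:exact}
For all sufficiently large $w$, every solvable layout with $w$ wagons has $D\leq E(w)$, and some natural puzzle on such a layout has a starting position that needs exactly $E(w)$ moves.
\end{theorem}

The theorems rest on the following lemmas, which are proved in later sections. In the first three, the layout is assumed to be solvable.

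\begin{lemma}\label{lem:upper}
Let $V$ be the maximum of $v(k+1-v)$ over $v\in\{1,\ldots,h\}$. Then $D\leq w^2/V+O(w\mu)$.
\end{lemma}

\begin{lemma}\label{lem:easy}
\textup{(a)} $D\geq w/4$. \textup{(b)} $D\geq w\log w/(4\log(h+s))$. \textup{(c)} If $m_1+m_2\geq w$, then $D\geq w(w-1)/\bigl(hk-\binom h2\bigr)$.
\end{lemma}

\begin{lemma}\label{lem:depth}
$D=\Omega(w\lambda/h)$.
\end{lemma}

\begin{lemma}\label{lem:hardest}
Let $w\geq4$. The layout with $h=1$ and sidings of lengths $w,w,1$ has diameter $E(w)$. This distance is attained by two positions, each of which has all its wagons in a single siding.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $v=\lceil h/2\rceil$ shows that $V\geq hk/4$, so Lemma~\ref{lem:upper} gives the upper bound. Lemmas~\ref{lem:easy} and~\ref{lem:depth} give $D=\Omega(w\mu)$, and also $D=\Omega(w^2/(hk))$ when $m_1+m_2\geq w$. If $m_1+m_2<w$, then $k\geq w-m_2>w/2$ and so $w^2/(hk)<2w$. Finally, when $h=1$ we have $V=k=hk-\binom h2$, and the last statement follows in the same way.
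\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take the layout of Lemma~\ref{lem:hardest}, allow all starting positions, and let one of the two extremal positions be the only finishing position. This puzzle is natural, and its worst starting position needs $E(w)$ moves.

Now consider any solvable layout. If $k\geq2$ then $V\geq k\geq2$, so $D\leq w^2/2+O(w\log w)$. This is less than $E(w)$ when $w$ is large. So suppose that $k=1$. Then $m_2\geq w-1$, and there are two cases.

First, suppose that $h=1$, $s=3$ and $m_3=1$. A siding longer than $w$ behaves like one of length $w$. Shortening a siding from $w$ to $w-1$ removes only the positions with every wagon in that siding, and these have degree $1$. So $D\leq E(w)$ by Lemma~\ref{lem:hardest}.

Second, suppose that $h=2$ and $s=2$. The map $(W_0,W_1,W_2,W_3)\mapsto(W_3W_0,W_1,W_2)$ takes the positions of the first case, with the same $m_1$ and $m_2$, onto the positions of this one. It takes adjacent positions to equal or adjacent positions. So again $D\leq E(w)$.
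\end{proof}

Theorem~\ref{thm:main} also tells us about layouts that fail~\eqref{eqn:solvable}.

\begin{corollary}\label{cor:components}
Suppose that $s\geq2$, $k\geq1$ and $\phi=h-1+\sum_im_i-w\geq1$. Put $h'=\min\{h,\phi+1\}$, $m'_i=\min\{m_i,\phi\}$ and $w'=h'-1+\sum_im'_i-\phi$. These parameters form a solvable layout, whose diameter $D'$ is therefore estimated by Theorem~\ref{thm:main}. The original inglenook graph has $w!/w'!$ components, each of diameter between $D'$ and $D'+2$.
\end{corollary}

\begin{proof}
At least three of $h'-1,m'_1,\ldots,m'_s$ are positive, and none exceeds $\phi$. Either one of them equals $\phi$, or $w'=w$. So $w'\geq2$ and the new layout is solvable.

Call the $h-h'$ places next to the engine, and the $m_i-m'_i$ places at the buffer end of Siding~$i$, \emph{frozen}. There are $w-w'$ frozen places. Every position has exactly $\phi+1$ free places. So a frozen place can be free only if it lies in a siding and all the other tracks are full. Call such a position a \emph{dead end}. A dead end has neighbours, none of them is a dead end, and all are reached by moves involving the same siding. Two consecutive moves involving one siding can be merged, so no shortest path has a dead end in its interior.

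A move between two positions that are not dead ends leaves the wagons in frozen places alone. So deleting the dead ends leaves $w!/w'!$ disjoint copies of the new inglenook graph, one for each way of filling the frozen places. The corollary follows.
\end{proof}

\section{Sorting cards in piles}\label{sec:upper}

In this section we fix a solvable layout and prove Lemma~\ref{lem:upper}.

As in~\cite{Blackburn}, we regard Siding~$i$ as a \emph{pile} of capacity $m_i$, with its top at the points. If $h>1$ we regard the headshunt as a pile of capacity $h-1$, again with its top at the points. There are at least three piles. A \emph{card move} takes the top wagon of one pile to the top of another. It costs at most two moves, because one place in the headshunt has been kept in reserve. We use the following result~\cite[Lemma~2]{Blackburn}: given at least three piles, if all the wagons fit into the piles other than a largest one, then any two arrangements are joined by card moves.

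We name two largest piles $A$ and $B$, with $A$ at least as large as $B$. If $h-1\leq m_2$, they are Sidings~1 and~2. Otherwise they are the headshunt and Siding~1, in the appropriate order. The other piles are \emph{minor}. Their total capacity is $\kappa\geq1$, and $\kappa=k$ when $h-1\leq m_2$. Let $d$ be the minimum of $w$ and the capacity of $B$. Then $A$ and $B$ have capacity at least $d$, and no pile other than $A$ ever holds more than $d$ wagons. By~\eqref{eqn:solvable}, all the wagons fit into the piles other than $A$.

A \emph{place} is specified by a track and a height. We say that a set $X$ of occupied places \emph{can be permuted at cost $c$} if each permutation of the wagons in $X$ can be carried out in at most $c$ moves, with all other wagons ending where they began. We start with a set $X$ that is small and has plenty of room around it.

\begin{lemma}\label{lem:core}
Suppose that $h-1\leq m_2$ and that the minor piles are empty. Let $X$ consist of the top $n\leq4k$ occupied places of $B$, and suppose that $A$ has at least $n$ free places. Then $X$ can be permuted at cost $O(n\mu)$, in such a way that at most $14n$ different places outside $A$ and $B$ are ever used.
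\end{lemma}

\begin{proof}
Number the places of $X$ from the bottom, so each wagon has a \emph{target} in $\{1,\ldots,n\}$. For a power of two $R$, an \emph{$R$-block} is a set of the form $X\cap\{jR+1,\ldots,(j+1)R\}$. We say that $X$ is \emph{$R$-sorted} if every wagon lies in the $R$-block containing its target. Initially this holds for the least power of two $R\geq n$, and we want it to hold for $R=1$.

\medskip\noindent\emph{Passes.} Let $L<R$ be powers of two. A \emph{pass from $R$ to $L$} makes an $R$-sorted arrangement $L$-sorted, as follows. The wagons in an $R$-block form a \emph{run}, and the \emph{colour} of a wagon is the $L$-block containing its target. We use $p$ \emph{bins}: sets of places outside $A$ and $B$, each able to hold one colour.

We treat the runs in turn from the top, each in at most $\lceil R/(pL)\rceil$ rounds. In a round we transfer what remains of the run from $B$ to $A$, except that the $p$ highest remaining colours are diverted into their own bins. We take the undiverted wagons back to $B$, and then empty the bins onto $A$, highest colour first. When every run has been treated, we take everything back to $B$, so that the highest colour ends on top. We use two kinds of pass.

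A \emph{plain pass} has one bin. Its places are chosen from Sidings $3,\ldots,s$ and the $\lfloor h/2\rfloor$ places next to the engine. So it requires $L\leq U$, where
\[
U=K+\lfloor h/2\rfloor\geq\max\{1,k/2\}.
\]
Undiverted wagons travel in blocks of up to $\lceil h/2\rceil$, and all other transfers are made one wagon at a time. If a round diverts $j\geq1$ wagons from a run of $r$ wagons, then the others form at most $j+1$ stretches, and the round costs $O(r/h+j)$. So a plain pass costs $O(n)$ whenever $R/L=O(h)$.

A \emph{bundled pass} requires
\begin{equation}\label{eqn:bundled}
hs\leq L,\qquad 2L\leq K,\qquad R\leq2g(L).
\end{equation}
It also requires the wagons to be divided into \emph{bundles}, each consisting of at most $h$ consecutive wagons of one colour. Every transfer takes one whole bundle, in two moves, so the bundles survive the pass. A bin consists of $2L$ places in Sidings $3,\ldots,s$, and no siding serves two bins. A bin always has at least $L\geq hs$ free places, so one of its sidings can accept the next bundle.

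We can form one bin because $2L\leq K$. Alternatively, we can take $\min\{m_i,L\}$ places from each Siding~$i$ with $i\geq3$, which gives at least $g(L)-3L$ places. Grouping the sidings greedily, we spend fewer than $3L$ of these on each bin. So the number of bins available is at least
\[
\max\left\{1,\left\lfloor\frac{g(L)}{3L}\right\rfloor-1\right\}\geq\frac{g(L)}{9L}.
\]
Hence each run takes at most $18$ rounds, and a bundled pass costs $O(1)$ moves per bundle.

A pass of either kind needs at most $R/L$ bins, and carries at most $R$ wagons at once. So it uses at most $3R$ places outside $A$ and $B$.

\medskip\noindent\emph{The sequence of passes.} Let $R_0$ be the largest power of two not exceeding $\max\{1,\min\{n,k/2\}\}$. Then $R_0\leq U$, and $n/R_0=O(1)$ since $n\leq4k$. So at most one plain pass makes $X$ $R_0$-sorted, at cost $O(n)$.

Suppose first that $s<4h^2+2$. We use plain passes, each dividing $R$ by the least power of two greater than $h$ (the last pass may divide by less). There are $O(1+\log n/\log(h+1))$ of them. Since $\log(h+s)=O(\log(h+1))$, the cost is $O(n\mu)$.

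Now suppose that $s\geq4h^2+2$. Then $K\geq h$, so $k\leq2K$. Let $\sigma$ be the largest power of two not exceeding $s-2$, and let $F$ be the largest power of two not exceeding $\sqrt\sigma$. We have
\[
F\geq2,\qquad hF\leq\sigma,\qquad s\leq3\sigma,\qquad \log(h+s)=O(\log F).
\]
A \emph{local sort} puts the wagons within each $\sigma$-block in order of their targets. We deal each block into $\sigma$ different minor sidings and collect it onto $A$ in decreasing order, and at the end we return everything to $B$. This costs $O(n)$. All local sorts use the same places outside $A$ and $B$, at most $n+1$ in number.

Let $L_*$ be the least power of two with $L_*\geq hs$. Suppose that $X$ is $M$-sorted, where $L_*<M\leq R_0$, and put $M'=\max\{M/F,L_*\}$. The following \emph{phase} makes $X$ $M'$-sorted. We begin with a local sort. The targets of the wagons in a $\sigma$-block lie in at most $F$ different $M'$-blocks. So the $\sigma$-block can now be cut into at most $\sigma/h+F\leq2\sigma/h$ bundles, each with all its targets in one $M'$-block. Since $n\geq\sigma$, there are at most $4n/h$ bundles in all.

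Write $\hat L_t$ for the least power of two with $\hat L_t\geq L_t$. We descend from $M$ to $M'$ by bundled passes, stopping at each $\hat L_t$ that lies strictly between them. We must check~\eqref{eqn:bundled} for such a pass from $R$ to $L$. We have $L\geq L_*\geq hs$ and $2L\leq R_0\leq k/2\leq K$. If $t$ is the largest index with $L_t\leq L$, then $R\leq\hat L_{t+1}<2g(L_t)\leq2g(L)$, as required.

There are $O(1+\log w/\log(h+s))$ phases, and the number of bundled passes exceeds the number of phases by at most $\lambda$. Each bundled pass costs $O(n/h)$. So at cost $O(n\mu)$ we make $X$ $R$-sorted for $R=\min\{R_0,L_*\}$, and $R<6h\sigma$. If $R>\sigma$ we apply a plain pass from $R$ to $\sigma$, which is allowed as $\sigma\leq K$. One more local sort finishes the job.

In both cases the passes start from distinct powers of two less than $2n$, and these sum to less than $4n$. So at most $12n+n+1\leq14n$ places outside $A$ and $B$ are used.
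\end{proof}

From now on the minor piles may be occupied, and we make no assumption on $h$. In the next two lemmas we start from a position in which the headshunt is not full and $A$ is empty.

\begin{lemma}\label{lem:top}
Let $X$ consist of the top $n$ occupied places of $B$.
\begin{itemize}
\item[\textup{(a)}] If $n\leq4\kappa$ and $15n\leq d$, then $X$ can be permuted at cost $O(n\mu)$.
\item[\textup{(b)}] If $n+\kappa\leq d$, then $X$ can be permuted at cost $n^2/V+O(n\mu+\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $n\geq1$. In each case we begin by making room in the minor piles, moving some wagons from them to $A$. We put these back at the end.

Suppose that $h-1>m_2$. We make one free place in Siding~2. Each of $A$ and $B$ then has room for all the wagons of $X$. These wagons are consecutive in $W_0W_1$, and a single move puts the boundary between $W_0$ and $W_1$ anywhere among them. In four moves we can shift the boundary, leave a chosen wagon in Siding~2, shift the boundary again, and collect the wagon. This reinserts it wherever we wish. So $O(n)$ moves suffice, in both (a) and (b).

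Now suppose that $h-1\leq m_2$, so $\kappa=k$. For (a), we free as many places in each minor track as Lemma~\ref{lem:core} uses there. This puts at most $14n$ wagons in $A$ and leaves it at least $n$ free places. So the moves of Lemma~\ref{lem:core} can be carried out.

For (b), we empty the minor piles completely. Choose $v\leq h$ with $uv=V$, where $u=k+1-v$. Sidings $3,\ldots,s$ and the $h-v$ places next to the engine form a bin of size $u$, and this leaves $v$ places for transport. Sweep the wagons of $X$ from $B$ to $A$, diverting the $u$ wagons with the lowest targets into the bin, and put this batch on $B$. Sweep the remaining wagons from $A$ to $B$, diverting the $u$ with the highest targets, and put this batch on $A$. Continue alternately until no wagons remain; the last batch may be smaller. Undiverted wagons travel in blocks of up to $v$, so the total cost is at most
\[
\sum_{j\geq1}\frac{2\max\{n-ju,0\}}{v}+O(n)\leq\frac{n^2}{V}+O(n).
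\]
Return the batches on $A$ to $B$ by card moves. Every batch now occupies the correct set of places. As $u\leq k$, we may sort the top batch by Lemma~\ref{lem:core}, transfer it to $A$ by card moves, and repeat. Finally we return all the batches to $B$. This costs $O(n\mu)$.
\end{proof}

For a set $X$ of occupied places, let $\ell(X)$ be the number of occupied places that belong to $X$ or lie above a place of $X$. Note that $\ell(X\cup Y)\leq\ell(X)+\ell(Y)$.

\begin{lemma}\label{lem:gather}
Let $X$ be any set of $n$ occupied places, where $n\leq4\kappa$ and $15n\leq d$. Then $X$ can be permuted at cost $O(\ell(X)+n\mu)$.
\end{lemma}

\begin{proof}
Let $P\neq A$ be a pile, and choose $y\leq\kappa$ wagons among its top $z$. We can raise them to the top of $P$ in $O(z)$ moves, changing no other pile and keeping the other wagons of $P$ in order. Indeed, the piles other than $A$ and $P$ have total capacity at least $\kappa$. So we can make $y$ free places in them by moving at most $y$ wagons to $A$. Remove the top $z$ wagons of $P$, sending the chosen ones to these free places and the rest to $A$. This is legal, as $A$ receives at most $y+(z-y)\leq d$ wagons in all. Now return the unchosen wagons to $P$, then the chosen ones, and then restore the other piles.

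Mark the wagons in $X$. At most four such operations on each pile raise all the marked wagons to the tops of their piles, at cost $O(\ell(X))$. Move the marked wagons to $A$, and suppose that $n'$ of them came from minor piles. Move $n'$ wagons from $B$ into the places so vacated, or empty $B$ if it has fewer. Then $B$ has at least $n$ free places, and we move the marked wagons onto $B$.

Now $A$ is empty again, so Lemma~\ref{lem:top}(a) lets us permute the marked wagons as we please. We then make all the earlier moves in reverse. This returns the marked wagons to $X$ in any desired order, and restores every other wagon.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Fix a list of pile heights, summing to $w$, in which $A$ is empty. From any position, at most one move ensures that the headshunt is not full, and at most $w$ card moves then produce these heights. So it is enough to permute the $w$ occupied places at cost $w^2/V+O(w\mu)$.

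Suppose first that $d\geq60\kappa$. Call an occupied place \emph{awkward} if it lies in a minor pile or among the lowest $\kappa$ places of $B$. There are at most $2\kappa$ awkward places, so a permutation of at most $4\kappa$ places gives all of them their correct wagons. This costs $O(w\mu)$ by Lemma~\ref{lem:gather}. The other places are at the top of $B$, and there are at most $d-\kappa$ of them. Lemma~\ref{lem:top}(b) deals with these.

For the rest of the proof suppose that $d<60\kappa$. We show that $O(w\mu)$ moves suffice. We use repeatedly the fact that every permutation of a finite set is a product of two involutions of that set (allowing the identity). We claim that
\begin{equation}\label{eqn:local}
\text{if $\ell(X)\leq5d$, then $X$ can be permuted at cost $O(d\mu)$.}
\end{equation}
If $d\geq30$, split an involution of $X$ into $O(1)$ batches of at most $\lfloor d/30\rfloor$ transpositions, and apply Lemma~\ref{lem:gather} to each batch. If $d<30$, we need only $O(1)$ transpositions. For each one, restrict attention to $A$, $B$, one minor pile, and the piles containing the two wagons. These piles hold boundedly many wagons, and so have boundedly many arrangements. As $A$ is empty, \cite[Lemma~2]{Blackburn} shows that the arrangements are all joined by card moves. So the transposition costs $O(1)$, and~\eqref{eqn:local} follows.

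If $w\leq5d$ we are done. So assume that $w>5d$, and put $r=\lfloor\sqrt{w/(5d)}\rfloor\geq1$. List the occupied places pile by pile, each pile from top to bottom. An interval $I$ of this list has $\ell(I)\leq|I|+d$. Cut the list into intervals of length $rd$ (the last may be shorter), called \emph{groups}. The number $q$ of groups is at most $2w/(rd)$. Since $r^2\geq w/(20d)$, we have $q^2\leq80w/d$.

We first show that a group $G$ can be permuted at cost $O(rd\mu)$. It suffices to consider an involution of $G$. Cut $G$ into intervals $I_1,\ldots,I_r$ of length at most $d$. Write each transposition of the involution as $(a\;b)$, and give it \emph{type} $(i,j)$ if $a\in I_i$ and $b\in I_j$. Let $x_{ij}$ be the number of transpositions of this type.

We choose disjoint sets $Q_{ij}$ of occupied places outside $G$ with $|Q_{ij}|=\ell(Q_{ij})=x_{ij}$. Each $Q_{ij}$ is made from piles that miss $G$ and have not yet been used: some whole piles, and the top part of one more. This uses up at most $x_{ij}+d$ occupied places for each type, so at most $rd+r^2d$ in all. The piles meeting $G$ contain at most $rd+2d$ occupied places. Since $2rd+r^2d+2d\leq5r^2d\leq w$, we do not run out.

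Assign to each transposition $(a\;b)$ of type $(i,j)$ its own place $c\in Q_{ij}$. Since $(a\;b)=(a\;c)(b\;c)(a\;c)$, our involution equals $\alpha\beta\alpha$, where $\alpha$ is the product of all the $(a\;c)$ and $\beta$ is the product of all the $(b\;c)$. Now $\alpha$ is a product of $r$ permutations, the $i$th acting on $I_i\cup\bigcup_jQ_{ij}$. Similarly $\beta$ is a product of $r$ permutations, the $j$th acting on $I_j\cup\bigcup_iQ_{ij}$. Each of these sets has $\ell\leq3d$, so~\eqref{eqn:local} gives the cost $O(rd\mu)$. It follows that any permutation preserving every group costs $O(qrd\mu)=O(w\mu)$.

Finally, let $\iota$ be any involution of the occupied places. For groups $G$ and $H$, let $S_{GH}=G\cap\iota(H)$. Choose a permutation $\pi$ preserving every group, such that each $\pi(S_{GH})$ is an interval and, for $G\neq H$, the involution $\iota'=\pi\iota\pi^{-1}$ maps $\pi(S_{GH})$ onto $\pi(S_{HG})$ preserving order. (Order one of $S_{GH}$ and $S_{HG}$ arbitrarily, and use $\iota$ to order the other.) Then $\iota'$ is the product of a permutation preserving every group and at most $w/d+q^2=O(w/d)$ exchanges of two intervals of length at most $d$. Each exchange costs $O(d\mu)$ by~\eqref{eqn:local}. So $\iota=\pi^{-1}\iota'\pi$ costs $O(w\mu)$, and the lemma follows.
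\end{proof}

\section{How many moves are unavoidable?}\label{sec:lower}

We begin with three short arguments, and then turn to the depth.

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
(a) The \emph{successor} of a wagon in $W_i$ is the next wagon of $W_i$, or the name of the track if there is none. A move changes at most two successors. If we relabel a position uniformly at random, each wagon keeps its successor with probability at most $1/w$. So some relabelling changes at least $w-1$ successors, and $D\geq(w-1)/2\geq w/4$.

(b) A position has at most $hs$ neighbours. So $(h+s)^{2D}\geq(hs+1)^D\geq w!\geq w^{w/2}$.

(c) Number the wagons. Rank them as follows: first Siding~1 from the buffer stop to the points; then the wagons in the headshunt and Sidings $3,\ldots,s$, all tied; then Siding~2 from the points to the buffer stop. A pair $a<b$ scores $1$, $-1$ or $0$ according as $a$ is ranked before, after or level with $b$. Let $\Phi$ be the total score.

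Only moves involving Siding~1 or~2 change $\Phi$. Such a move changes the score of a pair only by making or breaking a tie, and then by $1$. At most $k+1$ wagons can be tied. So if the move transfers $j\leq h\leq k+1$ wagons, it changes $\Phi$ by at most
\[
j(k+1-j)+\binom j2=jk-\binom j2\leq hk-\binom h2.
\]
When $m_1+m_2\geq w$, both $\Phi=\binom w2$ and $\Phi=-\binom w2$ occur, and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
By Lemma~\ref{lem:easy}(a) we may assume that $\lambda\geq2$. In this proof we treat the headshunt as a pile of capacity $h$, so that each move can be replaced by at most $h$ card moves. Number the piles so that their capacities are $c_1\geq c_2\geq\cdots\geq c_{s+1}$. For every $L$,
\begin{equation}\label{eqn:capacity}
\sum_i\min\{c_i,L\}\leq g(L).
\end{equation}

Fix a starting position. Imagine that it is built by \emph{loading} wagons onto the piles one at a time, and number the wagons $0,\ldots,w-1$ in this order. Let $q=\lfloor\sqrt w\rfloor$. Choose a finishing position that can be \emph{unloaded}, one top wagon at a time, in increasing order of residue modulo $q$. Loading, following a shortest path and unloading gives a sequence of $\tau$ \emph{steps}, each handling one wagon, where $2w\leq\tau\leq hD+2w$. We will show that $w(\lambda-1)=O(\tau)$. Together with Lemma~\ref{lem:easy}(a), this proves the lemma.

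A \emph{stay} lasts from a step that puts a wagon on a pile to the step that next removes it. Let $n_i$ be the number of stays in Pile~$i$, so $\sum_in_i\leq\tau$.

\medskip\noindent\textbf{Claim.} \emph{Let $T$ be an integer with $1\leq T\leq w$. Let $\mathcal S$ and $\mathcal L$ be disjoint sets of piles, where $\mathcal S$ has total capacity at most $T$. Suppose that at least $w/2$ wagons visit only piles in $\mathcal S\cup\mathcal L$. Then}
\[
w\log(w/T)=O\Bigl(\tau+\sum_{i\in\mathcal L}n_i\log i\Bigr).
\]

If $T<\sqrt w$ we may replace $T$ by $\lceil\sqrt w\,\rceil$, since $\log(w/\lceil\sqrt w\,\rceil)\geq\frac12\log(w/T)-1$. So assume that $T\geq\sqrt w$. Cut the steps into $\nu\leq2\tau/T$ consecutive \emph{windows} of length $T$ (the last may be shorter). At most $2w/T$ windows contain loading steps.

Every residue class contains at least $q$ wagons, so the wagons unloaded in one window belong to at most $T/q+2$ classes. At most $T/q+1$ wagons of each class are loaded in one window. Since $T\geq q\geq\sqrt w/2$, the number of wagons with a given loading window and a given unloading window is at most
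\[
(T/q+2)(T/q+1)\leq24T^2/w.
\]

For $i\in\mathcal L$ and $a<b$, let $n(a,i,b)$ be the number of stays in Pile~$i$ that begin in window $a$ and end in window $b$. Define a random walk on the windows. At window $a$ it stops with probability $1/2$, advances to window $a+1$ (if there is one) with probability $1/4$, and jumps to window $b$ via Pile~$i$ with probability $n(a,i,b)/(4T)$. At most $T$ stays begin in a window, so these probabilities sum to at most $1$. With the remaining probability the walk is abandoned.

Call a wagon \emph{good} if it visits only piles in $\mathcal S\cup\mathcal L$. A good wagon $\omega$ traces out a walk that starts at its loading window and stops at its unloading window. Each of its stays in $\mathcal L$ that changes window gives a jump, and each window boundary that it crosses while in $\mathcal S$ gives an advance. Let $p(\omega)$ be the probability of this walk, given its starting window. For each starting window, the probabilities of stopping at the various windows sum to at most $1$. So, summing over good wagons,
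\[
\sum_\omega p(\omega)\leq\frac{2w}{T}\cdot\frac{24T^2}{w}=48T.
\]
If there are $w_1\geq w/2$ good wagons, the AM--GM inequality gives
\begin{equation}\label{eqn:entropy_lower}
\sum_\omega\log\frac1{p(\omega)}\geq w_1\log\frac{w_1}{48T}\geq\frac w2\log\frac wT-7w.
\end{equation}

We now bound the same sum from above. Stops contribute at most $w$. At most $T$ wagons lie in $\mathcal S$ at each window boundary, so advances contribute at most $2T\nu\leq4\tau$. Fix $i\in\mathcal L$ with $M_i=\sum_{a<b}n(a,i,b)>0$, and note that $M_i\leq n_i$. Two stays in Pile~$i$ are nested or disjoint in time. So among the pairs with $n(a,i,b)>0$, there are no $(a,b)$ and $(a',b')$ with $a<a'<b<b'$. These pairs are therefore the edges of an outerplanar graph on the windows, and there are at most $2\nu$ of them. By concavity of the logarithm, the jumps via Pile~$i$ contribute at most
\[
\sum_{a<b}n(a,i,b)\log\frac{4T}{n(a,i,b)}\leq M_i\log\frac{8T\nu}{M_i}\leq M_i\log\frac{16\tau}{M_i}\leq2n_i\log i+\frac{16\tau}{i^2}.
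\]
The last step uses $\log y\leq y$ with $y=16\tau/(i^2M_i)$. Summing over $i$ and comparing with~\eqref{eqn:entropy_lower} proves the claim.

\medskip
It remains to combine the claim over different values of $T$. For $0\leq u\leq\lambda-2$, put $\rho_u=\log(L_{u+1}/L_u)$. Since $g(L)/L$ is non-increasing, $\rho_0\geq\cdots\geq\rho_{\lambda-2}\geq1$. For $0\leq t\leq\lambda-1$, put
\[
x_t=\sum_{u=t}^{\lambda-2}\rho_u=\log(L_{\lambda-1}/L_t)\leq\log(w/L_t).
\]
The \emph{class} of Pile~$i$ is the least $u\leq\lambda-2$ with $c_i\leq L_u$, or $\lambda-1$ if there is no such $u$. Let $N_u$ be the number of stays in piles of class $u$. For $u\leq\lambda-2$, inequality~\eqref{eqn:capacity} has two consequences. First, the piles of class at most $u$ have total capacity at most $L_{u+1}$. Second, if Pile~$i$ has class $u+1$ then $iL_u\leq L_{u+1}$, so $\log i\leq\rho_u$.

We show that for $0\leq t\leq\lambda-2$,
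\begin{equation}\label{eqn:scale}
wx_t=O\Bigl(\tau+\sum_{u=t}^{\lambda-2}(N_u+N_{u+1})\rho_u\Bigr).
\end{equation}
Let $\mathcal L$ consist of the piles of class greater than $t$. If $x_{t+1}\geq x_t/2$, apply the claim with $T=L_{t+1}$ and with $\mathcal S$ consisting of all the other piles. Otherwise $x_t<2\rho_t$. In this case~\eqref{eqn:scale} is immediate if $N_t\geq w/2$. If $N_t<w/2$, then at least $w/2$ wagons never visit class $t$, and we apply the claim with $T=L_t$ and with $\mathcal S$ consisting of the piles of class less than $t$. This proves~\eqref{eqn:scale}.

Put $y_0=1/\rho_0$, and $y_t=1/\rho_t-1/\rho_{t-1}$ for $1\leq t\leq\lambda-2$. These weights are non-negative, and $y_0+\cdots+y_u=1/\rho_u\leq1$. Multiplying~\eqref{eqn:scale} by $y_t$ and summing over $t$ gives
\[
w(\lambda-1)=O\Bigl(\tau+\sum_{u=0}^{\lambda-2}(N_u+N_{u+1})\Bigr)=O(\tau),
\]
as required.
\end{proof}

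\section{The hardest layout}\label{sec:hardest}

Throughout this section $h=1$, and the sidings have lengths $w$, $w$ and $1$. When the headshunt is empty, the \emph{line} of a position lists Siding~1 from bottom to top, then Siding~3, and then Siding~2 from top to bottom.

\begin{proof}[Proof of Lemma~\ref{lem:hardest}]
We prove the upper bound first. Suppose that a position $z$ has $x$ wagons in Siding~1, $y$ in Siding~2 and $\eta\in\{0,1\}$ in the headshunt. The $e=w-x-y\leq2$ wagons outside Sidings~1 and~2 are \emph{loose}. In $2e-\eta$ moves we can put each loose wagon in whichever of Sidings~1 and~2 we like. Note that $2e-\eta\leq2+\eta$. Define $\delta(z)=2\min\{x,y\}+\eta$.

Let $z'$ be a second position, with parameters $x',y',\eta',e'$. By symmetry we may assume that $\delta(z)\leq\delta(z')$ and that $x\leq y$. Obtain $z''$ from $z'$ by putting away the loose wagons so that the number of wagons in Siding~1 is as close as possible to $\lfloor w/2\rfloor$. Let $\Delta$ be the distance of this number from $\lfloor w/2\rfloor$. Number the wagons so that the line of $z''$ is $1,2,\ldots,w$.

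We settle the wagons in the order $w,1,w-1,2,\ldots$, alternately in Siding~2 and in Siding~1. The first sweep starts at $z$, and ends with wagon $w$ alone in Siding~2 and all the others in Siding~1. We check that it takes at most $2(w+1)+\delta(z)$ moves.
\begin{itemize}
\item If wagon $w$ is in Siding~1, put the loose wagons, and the wagons above wagon $w$, in Siding~2. This takes at most $(2+\eta)+2(x-1)=\delta(z)$ moves. Then put wagon $w$ in Siding~3, empty Siding~2 into Siding~1, and put wagon $w$ in Siding~2.
\item If wagon $w$ is in Siding~2, put the loose wagons in Siding~1. Empty Siding~2 into Siding~1, diverting wagon $w$ to Siding~3, and then return it. This takes at most $2e+2(y+1)\leq2(w+1)$ moves.
\item If wagon $w$ is loose and $\eta=0$, it is already in Siding~3, and $2y+2$ moves suffice.
\item If wagon $w$ is loose and $\eta=1$, put it in Siding~2, put any other loose wagon in Siding~1, and continue as in the second case. This takes at most $2e-1+2(y+2)\leq2(w+1)+1$ moves.
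\end{itemize}
Each later sweep starts with the $n$ unsettled wagons at the top of one long siding. It transfers them to the other long siding, except that the next wagon to be settled is diverted to Siding~3 and afterwards returned. This takes $2(n+1)$ moves. After the sweep with $n=2$, the line is $1,\ldots,w$ and Siding~1 holds $\lfloor w/2\rfloor$ wagons. So far we have used at most
\[
\delta(z)+\sum_{n=2}^w2(n+1)=w^2+3w-4+\delta(z)
\]
moves. We reach $z''$, and then $z'$, in $2\Delta+2e'-\eta'$ further moves. Put $b=\min\{x',y'\}$. Since $\delta(z)\leq2b+\eta'$, the total is at most $E(w)$ provided that
\begin{equation}\label{eqn:exit}
\Delta+e'+b\leq\lceil w/2\rceil.
\end{equation}
If $\Delta>0$, then $\Delta$ equals $\lfloor w/2\rfloor-x'-e'$ or $\lceil w/2\rceil-y'-e'$, so~\eqref{eqn:exit} holds. If $\Delta=0$, we use $b\leq\lfloor(w-e')/2\rfloor$. This gives~\eqref{eqn:exit} unless $w$ is even, $e'=2$ and $x'=y'=w/2-1$. In that case the loose wagons of $z'$ are $w/2$ and $w/2+1$, the two wagons left for the last sweep. We omit this sweep, saving six moves. At most five moves put the required one of the two in Siding~3 and the other in the headshunt. As $\delta(z)\leq\delta(z')=w-1$, the total is again at most $E(w)$.

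\medskip
We now prove the lower bound. Start with every wagon in Siding~2, and with line $1,\ldots,w$. Finish with line $w,\ldots,1$, with every wagon in Siding~2 if $w$ is even, and in Siding~1 if $w$ is odd. Since $h=1$, the moves of a shortest path pair up into card moves between sidings. So we must show that at least $E(w)/2$ card moves are needed.

Cut the sequence of card moves into \emph{stages} at the moments when Siding~3 is empty. A stage may be a single card move between Sidings~1 and~2, and then the wagon moved is its \emph{owner}. Otherwise the stage is a \emph{carry}: its owner enters Siding~3, some \emph{inner} card moves are made between Sidings~1 and~2, and the owner leaves Siding~3. If there are $N$ stages, $P$ carries and $S$ inner moves, then there are $N+P+S$ card moves in all.

The line changes only at an inner move, which exchanges the owner with one of its neighbours. Every pair of wagons must be exchanged. So $S\geq\binom w2$, and all wagons but at most one must own a carry. Hence $P\geq w-1$.

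To bound $N$, we give a \emph{tag} to each wagon in a long siding. A wagon at height $t$ has tag $t$ in Siding~1, and tag $w-t$ in Siding~2. During a carry the long sidings hold $w-1$ wagons, so the heights of a wagon before and after an inner move sum to $w$. So the tag of a wagon changes only in stages that it owns. When Siding~3 is empty, the top wagon of either long siding has tag $x$, the number of wagons in Siding~1. So at both ends of a stage, the tag of its owner equals $x$.

Form a multigraph whose vertices are the values taken by $x$ at the ends of stages, with an edge for each stage joining the values at its two ends. It is connected. The edges owned by a wagon form a trail from its initial tag to its final tag. Let $n=w-1$ if $w$ is even, and $n=w$ if $w$ is odd. Wagon $i$ has initial tag $i-1$ and final tag $n-(i-1)$. These differ because $n$ is odd, so every wagon owns an edge.

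Identify $j$ with $n-j$ for $0\leq j\leq n$. Each of these $\lceil w/2\rceil$ pairs contains an initial tag, so we obtain a connected multigraph with at least $\lceil w/2\rceil$ vertices. Its edges are partitioned into $w$ non-empty closed trails. Deleting one edge from each trail leaves it connected, so $N-w\geq\lceil w/2\rceil-1$. Therefore
\[
N+P+S\geq\binom w2+2(w-1)+\lceil w/2\rceil=E(w)/2,
\]
and the lemma follows.
\end{proof}

We close with two questions. Our proof of Theorem~\ref{thm:exact} needs $w$ to be large in order to rule out layouts with $k\geq2$, and we have not computed the threshold. Does the theorem hold for every $w\geq2$? Second, fix $h\geq2$ and $k\geq2$ and let $w$ grow. Lemmas~\ref{lem:upper} and~\ref{lem:easy}(c) place $D/w^2$ asymptotically between $1/\bigl(hk-\binom h2\bigr)$ and $1/V$, and these numbers differ. The gap arises because a block carried between the two long sidings is reversed within the line, and our upper bound makes no use of this. What is the correct constant?

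\begin{thebibliography}{99}

\bibitem{AV} A. Aggarwal and J. S. Vitter, The input/output complexity of sorting and related problems, \emph{Comm. ACM} 31 (1988), 1116--1127.

\bibitem{Biedl} T. Biedl, A. Golynski, A. M. Hamel, A. L\'opez-Ortiz and J. I. Munro, Sorting with networks of data structures, \emph{Discrete Appl. Math.} 158 (2010).

\bibitem{Blackburn} S. R. Blackburn, Inglenook shunting puzzles, \emph{Electron. J. Combin.} 26(2) (2019), \#P2.8. Statements are numbered as in arXiv:1810.07970.

\bibitem{BK} F. Brunck and M. Kwan, Books, hallways, and social butterflies: a note on sliding block puzzles, \emph{Math. Intelligencer} 47 (2025), 52--65.

\bibitem{FP} S. Felsner and M. Pergel, The complexity of sorting with networks of stacks and queues, in \emph{Proc. European Symposium on Algorithms}, 2008.

\bibitem{Floyd} R. W. Floyd, Permuting information in idealized two-level storage, in \emph{Complexity of Computer Computations}, Plenum, 1972.

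\bibitem{Geft} T. Geft, Hardness of multi-agent path finding on trees: a unified approach, arXiv:2606.06686, 2026.

\bibitem{Graf} D. Graf, How to sort by walking on a tree, in \emph{Proc. European Symposium on Algorithms}, 2015.

\bibitem{Han} S. D. Han, N. M. Stiffler, K. E. Bekris and J. Yu, Efficient, high-quality stack rearrangement, \emph{IEEE Robotics and Automation Letters} 3 (2018), 1608--1615.

\bibitem{Knuth} D. E. Knuth, \emph{The Art of Computer Programming, Volume 3: Sorting and Searching}, Addison-Wesley, 1973.

\bibitem{KMS} D. Kornhauser, G. Miller and P. Spirakis, Coordinating pebble motion on graphs, the diameter of permutation groups, and applications, in \emph{Proc. Symposium on Foundations of Computer Science}, 1984, 241--250.

\bibitem{SQ} H. Simonis and L. Quesada, Modeling the Inglenook shunting puzzle, ModRef 2025.

\bibitem{SY} M. Szegedy and J. Yu, On rearrangement of items stored in stacks, arXiv:2002.04979, 2020. Later versions are titled \emph{Rubik tables and object rearrangement}.

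\end{thebibliography}
\end{document}
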